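# Balanced Persistent Surveillance of Events with Arbitrarily Time-Varying Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot tours $n$ stations and fixes its observation times at the start of each cycle, aiming to collect the same expected number of events at every station. Baykal, Rosman, Kotowick, Donahue and Rus bounded the per-cycle optimality of such a robot when the event rates are unknown constants. We remove the assumption of constant rates without imposing any smoothness or variation condition. For arbitrary measurable rates in an unknown range $[a,\kappa a]$, we give a randomized algorithm whose time-averaged optimality factor converges to one almost surely. For $\kappa\ge2$ and large $T$, we prove that the minimax shortfall over a mission of length $T$ has order $\min\{1,\sqrt{n\ln\kappa\,\ln(n\kappa)/\ln T}\}$, up to absolute constants. If the rates are constant, the same algorithm makes all sufficiently late cycles near-optimal simultaneously.

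**Keywords:** persistent monitoring, non-stationary Poisson processes, selective prediction, randomized algorithms, minimax bounds

## 1 Introduction

A robot that watches several locations with one sensor must decide how long to stay at each. To gather comparable amounts of evidence everywhere, it should stay longer where events are rare. The activity at a location is seldom known in advance, however, and during a long mission it may drift, oscillate and jump.

Baykal et al. [1] study this task for Poisson events with unknown constant rates. Their main result [1, Theorem 3] places the balance of cycle $k$ within a factor $\Delta$ of the ground-truth optimum, where $\Delta$ depends on the estimation errors. Its confidence contains the factor $(1-\epsilon)^{n(k-1)}$, which tends to zero for a fixed algorithm parameter $\epsilon$. Its proof requires each station to have a single rate that can be learned.

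We let each rate be an arbitrary function of time, bounded above and away from zero. Past observations then need not reveal the rate at any future instant. Even so, nearly all of the mission can be spent in nearly optimal cycles. A bounded function cannot fluctuate strongly at many time scales at once, and the robot can choose the scale of its cycles at random.

Our contributions are as follows.

1. An algorithm that needs no prior, rate bounds or horizon, with a high-probability optimality guarantee for arbitrarily time-varying rates (Theorem 1).
2. A matching lower bound (Theorem 2). Together these determine the minimax shortfall in terms of the number of stations, the range of the rates, the horizon and any limit on cycle length (Theorem 3).
3. A guarantee for the same algorithm in the constant-rate setting of [1], which covers all late cycles at once with confidence tending to one (Proposition 1).
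4. A proof that neither a fixed patrol period nor the uncertainty constraint of [1] permits a vanishing worst-case shortfall under time-varying rates (Corollary 1).

### 1.1 Related Work

Yu, Karaman and Rus [2] optimize the balance objective for known constant rates, and [1] extends it to unknown ones. The closest treatment of changing rates is by Baykal, Rosman, Claici and Rus [3]. They maximize event detections and prove long-run average optimality when the total variation of the rates is sublinear in time. Our guarantee concerns the balance of individual cycles and allows infinite variation on every interval. Regret bounds for the number of detections under a fixed unknown intensity appear in [4, 5].

The random time scale is an idea from selective prediction. Drucker [6] showed that a forecaster who chooses one future window can predict the average of an arbitrary bounded sequence of length $T$ with squared error $O(1/\log T)$. Feige, Koren and Tennenholtz [7] proved a related local repetition lemma. Qiao and Valiant [8] extended the upper bound to concave statistics and proved a matching lower bound using a random process on a tree. We borrow the telescoping over scales and the use of a random tree from this work. Later papers treat restricted prediction times [9] and the identification of a good arm for a future window under bandit feedback [10].

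These results do not give a surveillance guarantee. The robot must act in every cycle, and its windows have positions and lengths that depend on its own earlier observations. It also commits to each window far in advance relative to the window's length, and it is judged by the worst relative shortfall among $n$ stations. We handle the dependence with a one-cycle delay and the relative errors with a logarithmic potential. Our lower bound shows that the resulting factor $n\ln\kappa\ln(n\kappa)$ is necessary.

## 2 Problem Definition

There are $n\ge2$ stations on a fixed cyclic route. We choose the unit of time so that the total travel time per cycle is $1$. Events at the stations form independent Poisson processes with unknown rate functions $\lambda_1(t),\dots,\lambda_n(t)$, which are fixed before the mission.

Cycle $k$ starts at time $s_k$, when the robot leaves station $n$, and $s_1=0$. As in [1], the robot then commits to a *policy* $\pi_k=(t_{1,k},\dots,t_{n,k})$ of positive observation times. It may use its earlier observations and private randomness. The cycle has length $\tau_k=1+\sum_i t_{i,k}$. The robot sees station $i$ only during its *visit* $I_{i,k}$, an interval of length $t_{i,k}$, in which it counts $n_{i,k}$ events.

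The expected count of a visit and the per-cycle objective of [1] are
$$
\mu_{i,k}:=\int_{I_{i,k}}\lambda_i(t)\,dt,\qquad \hat f_{\rm bal}(\pi_k):=\frac{\min_i\mu_{i,k}}{\sum_j\mu_{j,k}}.
$$
The ground-truth optimum is $1/n$, because a robot that knows the rates can choose the observation times one after another to equalize the $\mu_{i,k}$. Thus $\Delta_k:=n\hat f_{\rm bal}(\pi_k)\in(0,1]$ is the optimality factor considered in [1, Theorem 3].

An unannounced jump in a rate can spoil the cycle in progress, so we average over the mission. Put $\Delta(t):=\Delta_k$ for $t\in[s_k,s_{k+1})$ and define the *shortfall*
$$
R_T:=\frac1T\int_0^T\bigl(1-\Delta(t)\bigr)\,dt.
$$
For any $\Delta<1$, cycles with $\Delta_k<\Delta$ occupy at most a fraction $R_T/(1-\Delta)$ of $[0,T]$.

**Problem 1 (Balanced Surveillance under Arbitrary Rates).** Given a limit $L\in(1,\infty]$, generate policies with $\tau_k\le L$ that make $R_T$ small for all rate functions in a bounded range.

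We write $\Lambda:=\min\{L,T\}$. The choice $L=\infty$ leaves the cycle lengths unrestricted.

## 3 Methods

### 3.1 Algorithm for Monitoring under Arbitrary Rates

Algorithm 1 divides time into deterministic *blocks* and draws one time scale per block. Algorithm 2 distributes the time of each cycle among the stations. Within a block we number the cycles from $1$.

**Algorithm 1: Random-scale monitoring** (input $L\ge256$)

Set $\sigma\leftarrow0$ and repeat:

1. Let $S$ be the largest power of two not exceeding $\max\{256,\min\{L,\sqrt\sigma\}\}$. The current block is $[\sigma,\sigma+S)$. Put $\eta\leftarrow S^{-1/10}$.
2. For each $i$, set $\lambda_i^{\rm pool}\leftarrow\max\{1,\text{events seen at }i\}/(\text{time spent at }i)$, using all earlier blocks. In the first block use the value $1$.
3. Draw $C$ uniformly from the powers of two in $[S^{1/2},S^{3/4}]$.
4. For $k=1,2,\dots$, until the block ends:
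   - If at least $3C$ time remains, draw $\tau_k$ uniformly from $[C,2C]$ and call the cycle *regular*. Otherwise let $\tau_k$ be the remaining time.
   - Execute the policy returned by Algorithm 2.
5. Set $\sigma\leftarrow\sigma+S$.

**Algorithm 2: Policy for cycle $k$ of a block**

1. Set $\hat\lambda_i\leftarrow\lambda_i^{\rm pool}$ for each $i$.
2. If $k\ge3$, compute $\lambda_i^{\rm loc}\leftarrow\max\{1,n_{i,k-2}\}/t_{i,k-2}$. Whenever $|\ln(\lambda_i^{\rm pool}/\lambda_i^{\rm loc})|>2\eta$, set $\hat\lambda_i\leftarrow\lambda_i^{\rm loc}$.
3. Set $w_i\leftarrow\max\{1/\hat\lambda_i,\ \eta\max_j 1/\hat\lambda_j\}$.
4. Return $t_{i,k}=(\tau_k-1)\,w_i/\sum_jw_j$.

### 3.2 Randomizing the Scale and the Phase

Every cycle has length in $[C,3C)$, and $3C\le S\le L$. Travel takes at most a fraction $S^{-1/2}$ of a block.

Cycle $k$ uses the observations of cycle $k-2$ and ignores those of cycle $k-1$. The random length $\tau_{k-1}$ therefore translates the visits of a regular cycle $k$ without changing their lengths. This stops the rates from steering the visits toward unrepresentative moments.

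### 3.3 Generating Balanced Policies

Observation times inversely proportional to the rates are the balancing rule of [1, 2]. We apply it to the pooled estimate as long as recent data agree with that estimate. The floor in step 3 of Algorithm 2 guarantees, whatever has been observed, that
$$
t_{i,k}\ge t_{\min}:=\frac{\eta\sqrt S}{2n}.\tag{1}
$$

## 4 Analysis

We first control the counting noise and the error of one randomly translated visit. Summing over scales then bounds the shortfall of a block and of the whole mission. Next we construct rates on which no algorithm does better. The section ends with the minimax characterization.

**Assumption 1.** The functions $\lambda_i$ are measurable and take values in $[a,b]$, where $0<a\le b<\infty$. We put $\kappa:=b/a$.

The letters $K,K_0,K_1,c,c'$ denote positive absolute constants. We take $K_0$ sufficiently large and set
$$
S_*:=\bigl(K_0\,n\kappa/\min\{a,1\}\bigr)^{20}.
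$$
In a block with $S\ge S_*$ we have $e^{6\eta}\le2$ and $e^2\kappa\le1/\eta$.

Write $f_I$ for the average of $f$ over $I$. The *dispersion* of the rates on $I$ is
$$
\Phi(I):=\sum_{i=1}^n\Bigl[\ln\bigl((\lambda_i)_I\bigr)-(\ln\lambda_i)_I\Bigr]\in[0,\,n\ln\kappa].
$$
It vanishes for constant rates and does not depend on how quickly the rates change.

We use the maximal Chernoff bound for a unit-rate Poisson process $\Pi$. For $v>0$ and $0<x\le1$,
$$
\mathbb P\bigl(\exists u\ge v:\ |\Pi(u)-u|>xu\bigr)\le2e^{-vx^2/3}.\tag{2}
$$
It follows from the maximal inequality for the martingales $\exp(\theta\Pi(u)-u(e^\theta-1))$.

Call a block *accurate* if, for every station $i$ and every subinterval $I$ with $|I|\ge t_{\min}$, the number of events at $i$ during $I$ is within a factor $e^{\pm\eta}$ of $\int_I\lambda_i$. This counts all events, observed or not, so accuracy is independent of the robot's random choices.

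**Lemma 1 (Accuracy of counts).** *A block with $S\ge S_*$ is accurate with probability at least $1-\exp(-S^{1/20})$.*

*Proof.* For each $i$, cut the block into intervals on which $\lambda_i$ has the same integral $\nu\in[\eta at_{\min}/16,\ \eta at_{\min}/8]$. Over all stations there are at most $32n^2\kappa S^{7/10}\le S$ pieces. By (2), the count of a piece lies outside $(1\pm\eta/4)\nu$ with probability at most
$$
2e^{-\nu\eta^2/48}\le2\exp\Bigl(-\frac{aS^{1/10}}{1536\,n}\Bigr)\le2\exp(-2S^{1/20}).
$$
By a union bound, no piece does so with the claimed probability.

Suppose this holds, and let $|I|\ge t_{\min}$ and $\mu=\int_I\lambda_i$. The pieces inside $I$ have total integral at least $\mu-2\nu\ge(1-\eta/4)\mu$. The pieces meeting $I$ have total integral at most $(1+\eta/4)\mu$. The count in $I$ therefore lies between $(1-\eta/4)^2\mu\ge e^{-\eta}\mu$ and $(1+\eta/4)^2\mu\le e^\eta\mu$. □

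Identify a block with a circle of circumference $S$. A *dyadic system* is obtained by cutting the circle at one point and bisecting repeatedly. Its level-$l$ *cells* are $2^l$ arcs of equal length.

Let $\varphi(y):=y-1-\ln y$, a nonnegative convex function. For $f$ with values in $[a,b]$, a level-$j$ cell $Q$ and $l\ge j$, define
$$
G_l(f,Q):=\sum_{P}|P|\,\varphi(f_P/f_Q)=|Q|\ln f_Q-\sum_P|P|\ln f_P,\tag{3}
$$
where $P$ ranges over the level-$l$ cells in $Q$. The equality uses $\sum_P|P|f_P=|Q|f_Q$. By concavity of the logarithm, $G_l$ is nondecreasing in $l$.

**Lemma 2 (Error of a randomly translated visit).** *Let $Q$ be a level-$j$ cell and $q$ a positive integer. Let $I$ be an arc of fixed length $t\in[2^{-q}|Q|,|Q|/2]$ whose starting point is uniform on an arc of length $C$. Then*
$$
\mathbb E\bigl[\mathbf 1\{I\subset Q\}\,\varphi(f_I/f_Q)\bigr]\le\frac1C\sum_{u\ge0}2^{-u}G_{j+q+u}(f,Q).
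$$

*Proof.* Up to a null set, $I$ is the disjoint union of the maximal cells it contains. If $I\subset Q$, convexity gives
$$
\varphi(f_I/f_Q)\le\sum_{P\text{ maximal in }I}\frac{|P|}{t}\,\varphi(f_P/f_Q).
$$
If $P$ is maximal and is the first half of its parent, then the right endpoint of $I$ lies in the second half. The symmetric statement holds if $P$ is the second half. Hence a given $P$ is maximal with probability at most $|P|/C$.

Let $l_0\le j+q$ be the first level whose cells have length at most $t$. Only levels $l_0+u$ with $u\ge0$ contribute, and at such a level $|P|/t\le2^{-u}$. The expectation is thus at most $C^{-1}\sum_u2^{-u}G_{l_0+u}(f,Q)$. Monotonicity of $G_l$ completes the proof. □

**Lemma 3 (Shortfall of a block).** *Let $B$ be a block of length $S\ge S_*$. Fix the history before $B$ and any events in $B$ that make it accurate. In expectation over the robot's random choices in $B$,*
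$$
\mathbb E\,\frac1S\int_B\bigl(1-\Delta(t)\bigr)\,dt\le K_1\sqrt{\frac{\Phi(B)\ln(n\kappa)}{\ln S}}+17\eta.
$$

*Proof.* **Estimates.** By (1) and accuracy, $\lambda_i^{\rm loc}$ is within a factor $e^{\pm\eta}$ of $(\lambda_i)_{I_{i,k-2}}$. So in every cycle $k\ge3$,
$$
\bigl|\ln\hat\lambda_i-\ln(\lambda_i)_{I_{i,k-2}}\bigr|\le3\eta.\tag{4}
$$
Any two estimates have ratio at most $2\kappa\le1/\eta$. Hence $w_i=1/\hat\lambda_i$ and $t_{i,k}\ge C/(4n\kappa)$.

**Reduction to cells.** We use two dyadic systems whose cut points are $S/3$ apart, a standard device in harmonic analysis [11]. Let $j$ be the level whose cells have length $32C$. Since $2^j/3$ is at distance $1/3$ from the integers, level-$j$ endpoints from different systems are at least $32C/3$ apart. Three consecutive regular cycles span at most $6C$, so they lie in one level-$j$ cell of one of the systems.

For a regular cycle $k\ge3$, put
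$$
Z_k:=\sum_{i}\sum_Q\mathbf 1\{I_{i,k}\subset Q\}\,\varphi\bigl((\lambda_i)_{I_{i,k}}/(\lambda_i)_Q\bigr),
$$
where $Q$ ranges over the level-$j$ cells of both systems. For all other $k$, put $Z_k:=0$.

Let $k\ge5$ be regular, and let $z:=\max_i|\ln((\lambda_i)_{I_{i,k}}/\hat\lambda_i)|$. The numbers $\mu_{i,k}$ are proportional to $(\lambda_i)_{I_{i,k}}/\hat\lambda_i$. Thus $\Delta_k\ge e^{-2z}$, and $1-\Delta_k\le2\min\{1,z\}$.

We have $\varphi(e^x)\ge x^2/3$ on $[-1,1]$, and $\varphi(e^x)$ increases as $x$ moves away from $0$. Hence $\min\{1,|x|\}\le2\sqrt{\varphi(e^x)}$ for all $x$. Compare the averages over $I_{i,k}$ and $I_{i,k-2}$ with the average over a cell containing both cycles, and use (4). This gives
$$
1-\Delta_k\le6\eta+4\sqrt{Z_k}+4\sqrt{Z_{k-2}}.
$$
The first four cycles and the last one take time at most $11C\le11\eta S$. There are at most $S/C$ cycles, and regular ones have length at most $2C$. By Cauchy–Schwarz,
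$$
\frac1S\int_B\bigl(1-\Delta(t)\bigr)\,dt\le17\eta+16\Bigl(\frac CS\sum_kZ_k\Bigr)^{1/2}.\tag{5}
$$

**Averaging over the phase.** Fix $C$, and draw in advance the independent uniform lengths $U_1,U_2,\dots$ used by regular cycles. For $k\ge3$, condition on $U_1,\dots,U_{k-2}$ and $U_k$. This determines whether cycle $k-1$ exists and is regular. If not, then $Z_k=0$.

Otherwise the conditioning also determines $s_{k-1}$ and the observation times that cycle $k$ would use if it were regular. The corresponding visits are fixed arcs translated by $U_{k-1}$, and they lie in the arc $[s_{k-1},s_{k-1}+4C]$. Since $\varphi\ge0$, we may bound $Z_k$ using these arcs whether or not cycle $k$ turns out to be regular.

Lemma 2 applies with $q:=\lceil\log_2(128n\kappa)\rceil$, because $2^{-q}\cdot32C\le C/(4n\kappa)$. A cell $Q$ contributes only if it meets $[s_{k-1},s_{k-1}+4C]$. This confines $s_{k-1}$ to an arc of length $36C$. Starting times are at least $C$ apart on the circle, so in every realization this happens for at most $37$ values of $k$. Summing over $k$ yields
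$$
\mathbb E\Bigl[C\sum_kZ_k\Bigm|C\Bigr]\le37\sum_i\sum_{u\ge0}2^{-u}\sum_QG_{j+q+u}(\lambda_i,Q).\tag{6}
$$

**Averaging over the scale.** Fix a station $i$ and one system. Let $\Psi_l$ be the mean of $\ln((\lambda_i)_P)$ over its level-$l$ cells $P$. By (3), this system contributes $S(\Psi_j-\Psi_{j+q+u})$ to the innermost sum in (6). The sequence $\Psi_l$ is nonincreasing, starts at $\ln((\lambda_i)_B)$ and is bounded below by $(\ln\lambda_i)_B$. Therefore
$$
\sum_{j\ge0}(\Psi_j-\Psi_{j+q+u})\le(q+u)\bigl[\ln((\lambda_i)_B)-(\ln\lambda_i)_B\bigr].
$$
The level $j$ is uniform on $J\ge\frac15\log_2S$ values, and $\sum_u2^{-u}(q+u)=2q+2$. Summing over stations and both systems gives
$$
\mathbb E\Bigl[\frac CS\sum_kZ_k\Bigr]\le\frac{148\,(q+1)\,\Phi(B)}{J}.
$$
Since $q+1=O(\ln(n\kappa))$, the lemma follows from (5) and Jensen's inequality. □

**Theorem 1 (Optimality under arbitrary rates).** *Under Assumption 1, if $\Lambda\ge8S_*^3$, then with probability at least $1-\exp(-T^{1/4})$ Algorithm 1 satisfies*
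$$
R_T\le K\sqrt{\frac{\Phi([0,2T])\,\ln(n\kappa)}{\ln\Lambda}}+K\Lambda^{-1/30}.
$$
*In particular, for $L=\infty$ we have $R_T\to0$ almost surely.*

*Proof.* The blocks meeting $[0,T)$ lie in $[0,2T]$ and have length at most $\sqrt T$. Those starting before $T^{2/3}$ contribute at most $2T^{-1/3}$ to $R_T$. Each remaining block $B$ has length $S\ge\frac12\Lambda^{1/3}\ge S_*$, so $\ln S\ge\frac14\ln\Lambda$ and $\eta\le2\Lambda^{-1/30}$.

Put $W_B:=\int_B(1-\Delta(t))\,dt\in[0,|B|]$. The events in $B$ are independent of the earlier history. Lemmas 1 and 3, with $\exp(-S^{1/20})\le\eta$, give
$$
\mathbb E[W_B\mid\text{history before }B]\le|B|\Bigl(2K_1\sqrt{\Phi(B)\ln(n\kappa)/\ln\Lambda}+36\Lambda^{-1/30}\Bigr).
$$
By concavity of the logarithm, $\sum_B|B|\Phi(B)\le2T\,\Phi([0,2T])$. Cauchy–Schwarz then gives $\sum_B|B|\sqrt{\Phi(B)}\le2T\sqrt{\Phi([0,2T])}$.

Finally, $\sum_B|B|^2\le2T^{3/2}$. By the Azuma–Hoeffding inequality, $\sum_BW_B$ exceeds the sum of its conditional expectations by more than $T^{7/8}$ with probability at most $\exp(-T^{1/4})$. Dividing by $T$ proves the bound.

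The almost sure statement follows from the Borel–Cantelli lemma along integer $T$, together with $R_T\le R_{\lfloor T\rfloor}+1/T$. □

For the lower bound we must allow for safety margins, since over-observing one station costs only a small amount of balance. The next lemma shows that the robot cannot protect many stations at once. For $\mu\in(0,\infty)^n$, put $\operatorname{bal}(\mu):=n\min_i\mu_i/\sum_j\mu_j$.

**Lemma 4 (Sensitivity of balance).** *Let $0<\zeta<1$, and let $A\subset[n]$ with $|A|\ge n/16$. For $i\in A$, obtain $\mu^{(i)}$ from $\mu$ by multiplying coordinate $i$ by a factor in $(0,1-\zeta]$. Then either $1-\operatorname{bal}(\mu)\ge\zeta/256$, or $1-\operatorname{bal}(\mu^{(i)})\ge\zeta/8$ for at least $n/32$ indices $i\in A$.*

*Proof.* Suppose the first alternative fails, and put $y_i:=n\mu_i/\sum_j\mu_j$. The nonnegative numbers $y_i-\operatorname{bal}(\mu)$ sum to less than $n\zeta/256$. Hence fewer than $n/32$ indices have $y_i>1+\zeta/8$. Every other $i\in A$ has $y_i/n\le3/4$, and so
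$$
\operatorname{bal}(\mu^{(i)})\le\frac{y_i(1-\zeta)}{1-\zeta y_i/n}\le(1+\zeta/8)(1-\zeta/4)\le1-\zeta/8.\qquad\square
$$

**Theorem 2 (Lower bound).** *Let $\kappa\ge2$ and $0<L_0\le\Lambda$. Consider any randomized algorithm that always spends at least half of $[0,T]$ in cycles with lengths in $[L_0,L]$. Even if it knows $a$, $b$ and $T$, there are rates satisfying Assumption 1 for which*
$$
\mathbb E R_T\ge c\,\min\Bigl\{1,\sqrt{\frac{n\ln\kappa\,\ln(n\kappa)}{\ln(2\Lambda/L_0)}}\Bigr\}.
$$

*Proof.* Advance the clock of each station $i$ by the travel time from $i$ to $n$. In these clocks, cycle $k$ consists of one unit of travel followed by $n$ adjacent visits. All observations from earlier cycles still precede $s_k$. We construct random rates in these clocks and bound $R_T$ on average.

**The rates.** Set
$$
\rho:=\sqrt\kappa,\quad r:=\tfrac14\ln\kappa,\quad M:=\lfloor\sqrt{n+\kappa}\rfloor\ge2,\quad h_l:=\frac{M^lL_0}{7\rho}.
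$$
Let $m\ge0$ be the largest integer with $h_m\le\Lambda$, and put
$$
p:=\frac1{52n},\qquad\varepsilon:=\frac1{400}\min\Bigl\{1,\sqrt{\frac{n\ln\kappa}{m+1}}\Bigr\}.
$$
For $0\le l\le m$, the level-$l$ *segments* are the nonempty sets $[jh_l,(j+1)h_l)\cap[0,T)$, $j\in\mathbb Z$, together with $[T,\infty)$. These partitions are nested and become coarser as $l$ grows.

For each station $i\ge2$, each level and each segment of that level, toss an independent Bernoulli($p$) coin. Let $Y_{i,l}(t)$ be the coin of the level-$l$ segment containing $t$. Define
$$
X_i^{(l)}(t):=\varepsilon\sum_{l'=l}^m\bigl(p-Y_{i,l'}(t)\bigr).
$$
Take $\lambda_1\equiv a$ and $\lambda_i(t):=b\exp\bigl([X_i^{(0)}(t)]-r\bigr)$ for $i\ge2$, where $[\,\cdot\,]$ denotes truncation to $[-r,r]$. Then $\lambda_i\in[b/\rho,b]$ for $i\ge2$.

For a coin $Y$, the variable $V=400\varepsilon(p-Y)$ has mean zero and satisfies $|V|\le1$. Hence $\mathbb Ee^{\pm V}\le1+\mathbb EV^2\le\kappa^{1/(m+1)}$. Since $400\cdot r/4=25\ln\kappa$, Doob's inequality shows that, for any sequence of at most $m+1$ independent terms $\varepsilon(p-Y)$,
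$$
\mathbb P(\text{some partial sum exceeds }r/4\text{ in absolute value})\le\gamma:=2\kappa^{-24}.\tag{7}
$$

**Geometry of a cycle.** Consider a cycle with $s_k<T$ and $\tau_k\in[L_0,L]$, and drop the index $k$ from $t_{i,k}$ and $\mu_{i,k}$. Call a coin *old* if its segment starts at or before $s_k$, and *new* otherwise. Let $\mathcal G_k$ be generated by the robot's private randomness, its earlier observations and the old coins. The policy is $\mathcal G_k$-measurable. The likelihood of the earlier observations involves only old coins, so given $\mathcal G_k$ the new coins remain independent Bernoulli($p$).

Put $v:=t_2+\dots+t_n$ and $z:=v/(2\rho n)$. The mean of the $\mu_i$ is at least $bv/(\rho n)=2bz$. If $t_1<\kappa z$, or $t_i<z$ for some $i\ge2$, then one of the $\mu_i$ is below $bz$ and $\Delta_k\le1/2$. Otherwise call the cycle *plausible*.

For a plausible cycle, let $g:=1+t_1+\dots+t_{\lfloor n/2\rfloor}$. Then
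$$
g\ge(\kappa+\lfloor n/2\rfloor-1)z\ge\frac{(n+\kappa)z}3,\qquad v\le\frac{6\rho ng}{n+\kappa},\qquad\tau_k\le g+v\le7\rho g.\tag{8}
$$
Call $i$ a *test station* if $i>\lfloor n/2\rfloor$ and $t_i\le4v/n$. There are at least $n/4$ test stations. Their visits lie in $[s_k+g,\infty)$, and by (8) their lengths are at most $24\rho g/(n+\kappa)\le24g/M$.

By (8), $g\ge h_0$. Let $l^*$ be the largest $l\le m$ with $h_l\le g$. Every level-$l^*$ segment meeting a test visit starts after $s_k$. Each test visit meets at most $26$ such segments. Indeed, if $g>T$, the visit lies in $[T,\infty)$. If $g\le T$, then $g\le\Lambda<h_{m+1}$, so $g<Mh_{l^*}$ and the visit is shorter than $24h_{l^*}$.

The *key coins* of a test station are its level-$l^*$ coins whose segments meet its visit. All key coins are new, and there are at most $26n$ of them.

**Cycles affected by truncation.** In a plausible cycle, call station $i\ge2$ *saturated* if, for some $l$, one level-$l$ segment contains $[s_k,s_k+g]$ and $|X_i^{(l)}(s_k)|>r/4$. Call the cycle *exceptional* if more than $n/8$ stations are saturated. This event belongs to $\mathcal G_k$.

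Throughout the first $g$ time units of an exceptional cycle, more than $n/8$ stations satisfy $\max_l|X_i^{(l)}(t)|>r/4$. At a fixed $t$, this has probability at most $8\gamma$, by (7) and Markov's inequality.

Let $\omega_k:=\min\{\tau_k,T-s_k\}$. By (8), $\omega_k\le7\rho\min\{g,T-s_k\}$. Since the cycles are disjoint, integrating over $t\in[0,T)$ gives
$$
\mathbb E\sum_{k\text{ exceptional}}\omega_k\le56\rho\gamma T\le T/4.\tag{9}
$$

**The remaining cycles.** Condition on $\mathcal G_k$ for a plausible cycle that is not exceptional. At least $n/8$ test stations are unsaturated. Let $i$ be one of them. Call a point $x$ of its visit *safe* if $X_i^{(0)}(x)$, with its level-$l^*$ term omitted, has absolute value at most $r/2$.

Every old segment containing $x$ contains $[s_k,s_k+g]$. By nesting, the old terms at $x$ sum either to zero or to some $X_i^{(l)}(s_k)$ of absolute value at most $r/4$. Applying (7) to the new terms outside level $l^*$ shows that $x$ is unsafe with probability at most $\gamma$.

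Call $i$ *responsive* if the unsafe points fill at most a fraction $1/(2\rho)$ of its visit. By Markov's inequality, this fails with probability at most $2\rho\gamma\le1/4$. A second application shows that, with probability at least $1/2$, at least $n/16$ stations are responsive. This event does not involve the key coins. Fix all other coins so that it holds.

Let $\mu$ be the vector of expected counts when all key coins are $0$. At a responsive station, the unsafe points contribute at most $bt_i/(2\rho)$ to $\mu_i$, and the safe points contribute at least that much. So the safe points of some key segment carry at least $\mu_i/52$.

Because $\varepsilon\le r/2$, no truncation occurs at a safe point for either value of its key coin. Changing that one coin to $1$ therefore multiplies the rate at these points by $e^{-\varepsilon}$, and it increases the rate nowhere. This multiplies $\mu_i$ by at most $1-\zeta$, where $\zeta:=\varepsilon/60$, and leaves the other stations unchanged.

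All key coins are $0$ with probability at least $1-26np=1/2$. A specified key coin is the only $1$ with probability at least $p/2$. Lemma 4 now gives
$$
\mathbb E[1-\Delta_k\mid\mathcal G_k]\ge\frac12\min\Bigl\{\frac12\cdot\frac\zeta{256},\ \frac n{32}\cdot\frac p2\cdot\frac\zeta8\Bigr\}=c'\varepsilon.\tag{10}
$$
The same bound holds for implausible cycles, since they have $\Delta_k\le1/2$.

**Summation.** The weights $\omega_k$ are $\mathcal G_k$-measurable, and over the cycles considered they total at least $T/2$. By (9) and (10), $\mathbb ER_T\ge c'\varepsilon/4$. Some fixed outcome of the coins therefore satisfies the same bound.

Finally, $M^2\ge M+1>\sqrt{n+\kappa}\ge(n\kappa)^{1/4}$ and $M^m\le7\rho\Lambda/L_0$. Hence
$$
m+1=O\Bigl(\max\Bigl\{1,\frac{\ln(2\Lambda/L_0)}{\ln(n\kappa)}\Bigr\}\Bigr).
$$
Substituting this into $\varepsilon$ and using $n\ln\kappa\ge1$ proves the theorem. □

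**Theorem 3 (Minimax optimality).** *Let $n\ge2$, $\kappa\ge2$ and $\Lambda=\min\{L,T\}\ge\max\{2,a^{-120}\}$. Then*
$$
\inf_{\text{algorithms}}\ \sup_{\lambda_1,\dots,\lambda_n}\mathbb ER_T=\Theta\left(\min\Bigl\{1,\sqrt{\frac{n\,\ln\kappa\,\ln(n\kappa)}{\ln\Lambda}}\Bigr\}\right),
$$
*with absolute implied constants. The infimum is over algorithms with $\tau_k\le L$, and the supremum is over rates satisfying Assumption 1. For $L\ge256$, Algorithm 1 attains this order without knowing $a$, $\kappa$ or $T$.*

*Proof.* Every cycle is longer than $1$, so Theorem 2 with $L_0=1$ gives the lower bound.

If $\Lambda\ge8S_*^3$, the upper bound follows from Theorem 1, since $\Phi\le n\ln\kappa$ and $\Lambda^{-1/30}+\exp(-T^{1/4})=O(1/\sqrt{\ln\Lambda})$.

Otherwise, $\min\{a,1\}^{-60}\le\sqrt\Lambda$ implies $\sqrt\Lambda<8(K_0n\kappa)^{60}$. Then $\ln\Lambda=O(\ln(n\kappa))$, the claimed order is a constant, and $R_T\le1$ suffices. □

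## 5 Results

We apply the analysis to two scenarios and then compare Algorithm 1 with other schedules. These results are analytical; we report no simulations.

### 5.1 Constant-Rate Scenario

In the setting of [1], the pooled estimate gives a shortfall of order $T^{-1/2}$ at any fixed confidence, with no averaging over cycles.

**Proposition 1 (All late cycles).** *Suppose the rates are constant, $L=\infty$ and $H:=\sum_i1/\lambda_i$. Let $T\ge16S_*^2$ and $0<\xi\le1$. With probability at least*
$$
1-2n\exp\Bigl(-\frac{\xi^2T}{384H}\Bigr)-\exp(-T^{1/50}),
$$
*every cycle of Algorithm 1 that starts after time $T$ has $\Delta_k\ge e^{-2\xi}$.*

*Proof.* Blocks start at distinct integers $\sigma$, and for $\sigma\ge T/4$ they have length $S\ge\sqrt\sigma/2\ge S_*$. By Lemma 1, all these blocks are accurate except with probability at most
$$
\sum_{\sigma\ge T/4}\exp\bigl(-(\sqrt\sigma/2)^{1/20}\bigr)\le\exp(-T^{1/50}),
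$$
provided $K_0$ is large enough.

Define the *exposure* of station $i$ as $\lambda_i$ times the time spent there. Visits are chosen in advance, so the count observed at $i$, as a function of exposure, is a unit-rate Poisson process. By (2), except with probability $2n\exp(-\xi^2T/(384H))$, all pooled estimates based on exposure at least $T/(32H)$ lie in $(1\pm\xi/2)\lambda_i$. Assume that neither exception occurs.

The blocks starting in $[T/4,3T/4)$ end by time $T$ and have total length at least $T/4$. Cycles with $k\ge3$ fill at least half of each block, and at least half of each cycle is observation time. By (4), station $i$ receives at least a share $1/(2\lambda_iH)$ of that observation time. Its exposure from these blocks is therefore at least $T/(32H)$. Hence every later pooled estimate has logarithmic error at most $\xi$.

A local estimate has logarithmic error at most $\eta$. It replaces the pooled estimate only when their logarithms differ by more than $2\eta$, and in that case it is the more accurate of the two. Thus $|\ln(\hat\lambda_i/\lambda_i)|\le\xi$ in every cycle starting after $T$. Since $e^2\kappa\le1/\eta$, we have $w_i=1/\hat\lambda_i$, and so $\Delta_k\ge e^{-2\xi}$. □

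### 5.2 Non-Poisson Scenario

The second experiment of [1] uses events that do not follow the Poisson model. Lemma 3 treats the events as fixed, and the proof of Theorem 1 needs their distribution only to establish accuracy. The bound of Theorem 1 therefore holds for any fixed event sequences whose blocks starting in $[T^{2/3},T)$ are accurate with respect to some functions satisfying Assumption 1.

In those blocks, $n_{i,k}$ is within a factor $e^{\pm\eta}$ of $\mu_{i,k}$. After increasing $K$, the bound also holds when balance is computed from the observed counts.

### 5.3 Comparison with Other Schedules

The policies of [2] repeat with a fixed period. Those of [1] are designed to satisfy an *uncertainty constraint*: for fixed $\delta,\epsilon\in(0,1)$, each cycle must reduce the Gamma posterior variance $\alpha_i/\beta_i^2$ of every station to at most $\delta$ times its previous value, with probability above $1-\epsilon$. Algorithm 1 follows neither rule, and this is necessary.

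**Corollary 1 (Restricted schedules).** *Let $\kappa\ge2$. If an algorithm uses one fixed cycle length, or obeys the uncertainty constraint, then $\liminf_{T\to\infty}\sup_\lambda\mathbb ER_T>0$.*

*Proof.* For a fixed length, apply Theorem 2 with both $L_0$ and $L$ equal to that length.

Under the uncertainty constraint, the inequality $(\alpha_i+n_{i,k})/(\beta_i+t_{i,k})^2\le\delta\alpha_i/\beta_i^2$ must be possible for some $n_{i,k}\ge0$. This forces $t_{i,k}\ge\theta\beta_i$, where $\theta:=\min\{1,\delta^{-1/2}-1\}$. Here $\beta_i$ is a positive prior parameter plus the time already spent at $i$. It therefore grows geometrically, and only $O(\ln T)$ cycles start by time $T$.

For large $T$, a cycle starting in $[T/4,T]$ thus has length at least $\theta(s_k-k+1)\ge\theta T/8$. A cycle that starts before $T/4$ and meets $[T/2,T]$ has length at least $T/4$. Theorem 2 with $L_0=\theta T/8$ and $L=\infty$ now gives a positive bound independent of $T$. □

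For a single prediction, analogous obstructions for fixed windows and geometrically spaced prediction times appear in [8] and [9], respectively.

## 6 Conclusion

Near-optimal per-cycle balance does not require event rates that are constant or slowly varying. For bounded positive rates, randomizing the scale and phase of the patrol makes the time-averaged optimality factor tend to one. For $\kappa\ge2$ and large $\Lambda$, the best worst-case shortfall has order $\min\{1,\sqrt{n\ln\kappa\ln(n\kappa)/\ln\Lambda}\}$.

This convergence is slow, and Theorem 2 shows that it must be when observation times are fixed at the start of each cycle. The lower bound does not cover a robot that may end a visit in response to what it sees. The upper bound does not cover rates that react to the robot's random choices. Our constants and the threshold $S_*$ have not been optimized, and reducing them would be necessary for practical use.

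## References

1. C. Baykal, G. Rosman, K. Kotowick, M. Donahue, and D. Rus. Persistent surveillance of events with unknown rate statistics. In *WAFR*, 2016.
2. J. Yu, S. Karaman, and D. Rus. Persistent monitoring of events with stochastic arrivals at multiple stations. *IEEE Transactions on Robotics*, 31(3):521–535, 2015.
3. C. Baykal, G. Rosman, S. Claici, and D. Rus. Persistent surveillance of events with unknown, time-varying statistics. In *ICRA*, 2017.
4. J. A. Grant, D. S. Leslie, K. Glazebrook, R. Szechtman, and A. N. Letchford. Adaptive policies for perimeter surveillance problems. *European Journal of Operational Research*, 283(1):265–278, 2020.
5. M. Mutný and A. Krause. No-regret algorithms for capturing events in Poisson point processes. In *ICML*, pages 7894–7904, 2021.
6. A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 5(3), 2013.
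7. U. Feige, T. Koren, and M. Tennenholtz. Chasing ghosts: Competing with stateful policies. *SIAM Journal on Computing*, 46(1):190–223, 2017.
8. M. Qiao and G. Valiant. A theory of selective prediction. In *COLT*, 2019. arXiv:1902.04256.
9. L. Liu and M. Qiao. Online prediction with limited selectivity. arXiv:2508.09592, 2025.
10. N. Brukhim, N. Cesa-Bianchi, and C. Ciliberto. Lookahead identification in adversarial bandits: Accuracy and memory bounds. arXiv:2603.00803, 2026.
11. T. Mei. BMO is the intersection of two translates of dyadic BMO. *Comptes Rendus Mathématique*, 336(12):1003–1006, 2003.
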